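# A short inductive proof of Catoni's Laplace transform estimate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f$ be a real function of $N$ independent random variables, with bounded first and mixed second differences. Catoni showed that its log-Laplace transform differs from that of the Gaussian variable with the same mean and variance by at most an explicit cubic term. We prove this by a short induction on $N$, based on Jensen's inequality. Both constants of the original bound are divided by eight, and the one attached to the second differences becomes optimal. The same induction step gives Catoni's two extensions, with smaller constants. The first is to differences with bounded conditional exponential moments. The second is to functions of a Markov chain with bounded differences, where the error is expressed through coupling times.

*MSC:* 60E15; 60J05

*Keywords:* Log-Laplace transform; Bounded differences; Deviation inequalities; Markov chains; Coupling

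## Introduction

For a real random variable $W$, the quantity

$$R(W)=\log\mathbb E(e^{W})-\mathbb E(W)-\tfrac12\mathbb V(W),$$

where $\mathbb V$ is the variance, vanishes when $W$ is Gaussian. This note is about finite sample bounds on $R(\lambda f)$ for a function $f=f(X_1,\dots,X_N)$.

Suppose that the variables are independent, that the first differences of $f$ are bounded by $b_i$, and that its mixed second differences are bounded by $c_{i,j}$. The main theorem of Catoni [1, Theorem 1.1] states that, for every $\lambda>0$,

$$|R(\lambda f)|\le\lambda^3\Big(\frac14\sum_{i\ne j}b_ic_{i,j}b_j+\frac13\sum_i b_i^3\Big).\tag{1}$$

His proof splits $f$ into martingale increments and gives each increment its own temperature. A Taylor expansion produces second moments under $N$ different Gibbs measures on the product space. To compare these with the variance, each squared increment is split into martingale increments in turn, and each resulting term is treated by a further interpolation between conditional Gibbs measures.

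The closest later argument known to us is that of Isaev and McKay [4, Theorem 2.9], which applies to complex martingales. They follow the exponential of the conditional mean plus half the conditional variance, one step at a time, and use the oscillation of the conditional variance to control the error. They obtain a relative error bound for $\mathbb E(e^f)$. It contains terms of order four and gives a lower bound only while it is less than one, so it does not contain (1). Expansions to higher cumulants are proved by longer arguments in [5] and [3]. Maurer [7] uses the entropy method to derive a related Bernstein inequality, with the Efron–Stein bound in place of the variance.

Our proof conditions on $X_1$. Let $m$ and $v$ be the conditional mean and variance of $f$, and let $h=\log\mathbb E(e^f\mid X_1)$. As in [4], the second differences enter only through the oscillation of $v$. However, we never put $v$ in an exponent. Instead we use

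$$\mathbb E_m(h-m)\le\log\mathbb E(e^h)-\log\mathbb E(e^m)\le\mathbb E_h(h-m),$$

where $\mathbb E_u$ is the expectation with weight proportional to $e^u$. By induction, $h-m$ is uniformly close to $v/2$. Both weights depend on $X_1$ alone, and both $h$ and $m$ oscillate by at most $b_1$. Removing the weights therefore costs only a term of order three. The upper and lower bounds come out together, for all $\lambda$, with no change of measure in more than one variable and no higher order remainder.

The ingredients are classical. The displayed form of Jensen's inequality is known as the Gibbs–Bogoliubov inequality. Our covariance bounds are that of Grüss [2] and variants of the Efron–Stein inequality [8]. Induction on the number of coordinates is a standard method in concentration of measure [9]. What we have not found elsewhere is their combination into a proof of (1).

Section 1 contains the complete proof of the main theorem. Sections 2 and 3, which are not needed for it, obtain Theorems 2.1 and 3.1 of [1] from the same step. No result of [1] is used.

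## 1. Bounded differences and independent variables

Let $X=(X_1,\dots,X_N)$ be the canonical process on a product of probability spaces $\bigotimes_{i=1}^N(\mathfrak X_i,\mathfrak B_i,\mu_i)$. Let $f$ be a bounded measurable real function on this product, which we identify with $f(X)$. Put

$$\Delta_if(x,y_i)=f(x)-f(x_1,\dots,x_{i-1},y_i,x_{i+1},\dots,x_N),\qquad \operatorname{osc}_i(f)=\sup_{x,y_i}\Delta_if(x,y_i).$$

For a bounded variable $W$, let $\operatorname{osc}(W)=\sup W-\inf W$. Let $\mathbb P_W$ be the probability measure with density $e^W/\mathbb E(e^W)$, and $\mathbb E_W$ its expectation.

We assume that, for all values of the arguments,

$$\Delta_if\le b_i,\qquad \Delta_i\Delta_jf\le c_{i,j}\quad(i\neq j),\tag{2}$$

where $c_{i,j}=c_{j,i}$, and we set $c_{i,i}=0$. Exchanging $x_i$ and $y_i$ shows that the same bounds hold in absolute value.

**THEOREM 1.1.** – *If $X_1,\dots,X_N$ are independent and $f$ satisfies (2), then for every $\lambda>0$,*

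$$\Big|\log\mathbb E(e^{\lambda f})-\lambda\mathbb E(f)-\frac{\lambda^2}2\mathbb V(f)\Big|\le\lambda^3\Big(\frac1{32}\sum_{i\ne j}b_ic_{i,j}b_j+\frac1{24}\sum_{i=1}^Nb_i^3\Big).$$

**COROLLARY 1.1.** – *Suppose in addition that $V=\mathbb V(f)>0$, and put $\eta=\frac1{16}\sum_{i\neq j}b_ic_{i,j}b_j+\frac1{12}\sum_ib_i^3$. Then, for either sign and every $\varepsilon>0$,*

$$\mathbb P\big(\pm(f-\mathbb Ef)\ge\varepsilon\big)\le\exp\Big(-\frac{\varepsilon^2}{2(V+\eta\varepsilon/V)}\Big).$$

*Remark 1.1.* – The normalisation of [1] is $b_i=B_i/\sqrt N$ and $c_{i,j}=C_{i,j}/N^{3/2-\zeta}$. Our bound then reads

$$\frac{\lambda^3}{N^{1/2-\zeta}}\,\frac{B'CB}{32N^2}+\frac{\lambda^3}{\sqrt N}\sum_{i=1}^N\frac{B_i^3}{24N},$$

which is exactly one eighth of the bound in [1, Theorem 1.1].

We first record three standard estimates.

**LEMMA 1.1.** – *For bounded random variables $U,W$, and bounded measurable functions $p,q$ of finitely many independent variables,*

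$$|\mathbb E_W(U)-\mathbb E(U)|\le\tfrac14\operatorname{osc}(U)\operatorname{osc}(W),\tag{3}$$

$$|R(W)|\le\tfrac1{24}\operatorname{osc}(W)^3,\tag{4}$$

$$|\operatorname{Cov}(p,q)|\le\tfrac14\sum_i\operatorname{osc}_i(p)\operatorname{osc}_i(q).\tag{5}$$

*Proof.* – The variable $W$ stays within $\operatorname{osc}(W)/2$ of a constant, so its variance is at most $\operatorname{osc}(W)^2/4$. By the Cauchy–Schwarz inequality, $|\operatorname{Cov}(U,W)|\le\frac14\operatorname{osc}(U)\operatorname{osc}(W)$ under every probability measure.

The derivative of $t\mapsto\mathbb E_{tW}(U)$ is the covariance of $U$ and $W$ under $\mathbb P_{tW}$. This gives (3).

The third derivative of $t\mapsto\log\mathbb E(e^{tW})$ is the third centred moment of $W$ under $\mathbb P_{tW}$. Its modulus is at most $\operatorname{osc}(W)\cdot\operatorname{osc}(W)^2/4$, so Taylor's formula gives (4).

Finally, (5) follows by induction on the number of variables from

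$$\operatorname{Cov}(p,q)=\operatorname{Cov}\big(\mathbb E(p\mid X_1),\mathbb E(q\mid X_1)\big)+\mathbb E\operatorname{Cov}(p,q\mid X_1),\tag{6}$$

since the first term on the right has modulus at most $\frac14\operatorname{osc}_1(p)\operatorname{osc}_1(q)$. □

*Proof of Theorem 1.1.* – Replacing $f$ by $\lambda f$, we may take $\lambda=1$. We use induction on $N$, the case $N=1$ being (4).

For $x\in\mathfrak X_1$, let $f_x=f(x,X_2,\dots,X_N)$ and

$$m(x)=\mathbb E(f_x),\qquad v(x)=\mathbb V(f_x),\qquad h(x)=\log\mathbb E(e^{f_x}),\qquad r(x)=R(f_x).$$

We regard these as functions of $X_1$. Since $\mathbb E(e^f)=\mathbb E(e^h)$, $\mathbb E(f)=\mathbb E(m)$ and $\mathbb V(f)=\mathbb V(m)+\mathbb E(v)$,

$$R(f)=R(m)+D-\tfrac12\mathbb E(v),\qquad\text{where } D=\log\mathbb E(e^h)-\log\mathbb E(e^m).$$

Now $D=\log\mathbb E_m(e^{h-m})=-\log\mathbb E_h(e^{m-h})$, so Jensen's inequality gives

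$$\mathbb E_m(h-m)\le D\le\mathbb E_h(h-m).$$

As $h-m=v/2+r$, we obtain

$$|R(f)|\le\|r\|_\infty+|R(m)|+\tfrac12\max_{u\in\{m,h\}}|\mathbb E_u(v)-\mathbb E(v)|.\tag{7}$$

For all $x,y\in\mathfrak X_1$ we have $f_x\le f_y+b_1$. Hence $\operatorname{osc}(m)\le b_1$ and $\operatorname{osc}(h)\le b_1$. Moreover, by (5) and (2),

$$v(x)-v(y)=\operatorname{Cov}(f_x-f_y,\,f_x+f_y)\le\frac14\sum_{j=2}^Nc_{1,j}\cdot2b_j .\tag{8}$$

Using (4) and (3) in (7), we get

$$|R(f)|\le\sup_x|R(f_x)|+\frac{b_1^3}{24}+\frac1{16}\sum_{j=2}^Nb_1c_{1,j}b_j.$$

The last two terms are exactly the terms of the claimed bound that involve the index $1$. The remaining terms bound $|R(f_x)|$ by the induction hypothesis, since $f_x$ satisfies (2) in the coordinates $2,\dots,N$. □

*Proof of the corollary.* – By Markov's inequality and the theorem applied to $\pm f$, the probability is at most $\exp[-\lambda\varepsilon+\lambda^2(V+\eta\lambda)/2]$. Take $\lambda=\varepsilon/(V+\eta\varepsilon/V)$, as in [1]. Then $\lambda\le\varepsilon/V$, so the exponent is at most $-\lambda\varepsilon/2$. □

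*Remark 1.2.* – The constant $1/32$ is optimal. Suppose that the theorem holds with $\kappa$ in its place and any finite constant in place of $1/24$.

Let the $X_i$ be uniform signs, fix $\delta,T>0$, and put

$$f=g\Big(N^{-1/2}\sum_iX_i\Big),\qquad g(s)=s+\delta\psi(s),\qquad \psi'(s)=\max\{-T,\min\{s,T\}\}.$$

Then (2) holds with $b_i=2(1+\delta T)/\sqrt N$ and $c_{i,j}=4\delta/N$. Let $N\to\infty$, and let $G$ be a standard Gaussian variable. The central limit theorem gives

$$|R(\lambda g(G))|\le16\kappa\lambda^3\delta(1+\delta T)^2.$$

The uniform integrability needed here holds because $g$ is Lipschitz and $\cosh(t/\sqrt N)^N\le e^{t^2/2}$.

As $\lambda\to0$, the ratio $6R(\lambda g(G))/\lambda^3$ tends to the third centred moment of $g(G)$. By Gaussian integration by parts, this moment is

$$3\delta\operatorname{Cov}(G^2,\psi(G))+O(\delta^2)=3\delta\,\mathbb P(|G|\le T)+O(\delta^2).$$

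Letting $\delta\to0$ and then $T\to\infty$ yields $\kappa\ge1/32$.

## 2. Unbounded differences

The derivation of (7) does not require $f$ to be bounded. We can therefore treat the unbounded case directly, without truncation.

The variables are still independent. Let $X'$ be an independent copy of $X$. Let $\mathfrak F_i=\sigma(X_1,\dots,X_i)$ and $\mathfrak G_i=\sigma(X_k,\ k\ne i)$, and write conditioning as a superscript. Put

$$\Delta_i=\Delta_if(X,X_i'),\qquad\Delta_{j,i}=\Delta_j\Delta_if(X,X_i',X_j'),\qquad\Phi(t)=e^t-1-t-t^2/2.$$

For $\lambda>0$, define the nonnegative constants

$$\begin{aligned}
\varphi_i&=\operatorname{ess\,sup}\mathbb E^{\mathfrak G_i}\Phi(\lambda|\Delta_i|),&\sigma_i^2&=\operatorname{ess\,sup}\mathbb E^{\mathfrak G_i}(\Delta_i^2),\\
\theta_j^2&=\operatorname{ess\,sup}\mathbb E^{\mathfrak G_j}\big[\lambda|\Delta_j|(e^{2\lambda|\Delta_j|}-1)\big],\qquad&\gamma_{j,i}^2&=\operatorname{ess\,sup}\mathbb E^{\mathfrak F_{j-1}}(\Delta_{j,i}^2).
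\end{aligned}$$

**THEOREM 2.1.** – *Let $X_1,\dots,X_N$ be independent, and suppose that $f\in L^2$ and $\mathbb E(e^{\lambda f})<\infty$. If the constants on the right are finite, then*

$$|R(\lambda f)|\le2\sum_{i=1}^N\varphi_i+\frac{\lambda^2}{2\sqrt2}\sum_{j<i}\sigma_i\gamma_{j,i}\theta_j .$$

*Remark 2.1.* – Theorem 2.1 of [1] is this statement with $5$ and $\sqrt2$ in place of $2$ and $1/(2\sqrt2)$.

*Proof.* – Take $\lambda=1$, and define $m,v,h,r$ almost everywhere as before. When $N=1$ we have $m=f$, and only the first estimate below is needed. When $N>1$, Fubini's theorem shows that almost every $f_x$ satisfies the hypotheses, with constants no larger than those of $f$. Thus induction bounds $\|r\|_\infty$ by the terms that do not involve the index $1$. We estimate the other two terms of (7).

*The term $R(m)$.* Put $\xi=m-\mathbb E(m)=\mathbb E(\Delta_1\mid X_1)$ and $s=\mathbb E(\xi^2)/2$. Then $\mathbb E(e^\xi)=1+s+\mathbb E\Phi(\xi)$, and this number is at least $1$. The logarithm is $1$-Lipschitz on $[1,\infty)$ and $|\Phi(t)|\le\Phi(|t|)$, so

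$$|R(m)|\le\mathbb E\Phi(|\xi|)+s-\log(1+s).$$

Since $1+t\ge2\sqrt t$,

$$s-\log(1+s)=\int_0^s\frac{t\,dt}{1+t}\le\frac{s^{3/2}}3\le\frac{\mathbb E|\xi|^3}{6}\le\mathbb E\Phi(|\xi|).$$

By convexity of $t\mapsto\Phi(|t|)$, we conclude that $|R(m)|\le2\varphi_1$.

*The variance of $v$.* Induction in (6), with the Cauchy–Schwarz and Jensen inequalities, gives for $p,q\in L^2$

$$|\operatorname{Cov}(p,q)|\le\tfrac12\sum_i\|\Delta_ip\|_2\|\Delta_iq\|_2,$$

where the norms are taken over $(X,X')$. Indeed $\mathbb V(\mathbb E(p\mid X_1))\le\frac12\|\Delta_1p\|_2^2$, and likewise for $q$. The identity in (8) then gives, for almost all $x,y$,

$$|v(x)-v(y)|\le\sum_{i\ge2}\sigma_i\|\Delta_i(f_x-f_y)\|_2.$$

Taking norms in $L^2(\mu_1\otimes\mu_1)$, we get $\sqrt{2\mathbb V(v)}\le\sum_{i\ge2}\sigma_i\gamma_{1,i}$.

*The two weights.* For a function $u$ of $X_1$ with $e^u\in L^1$, Jensen's inequality gives

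$$\frac{\mathbb E(e^{2u})}{(\mathbb Ee^u)^2}\le\mathbb E(e^{2u})\,\mathbb E(e^{-2u})=\mathbb E\cosh\big(2u(X_1)-2u(X_1')\big).$$

Also $\cosh(2t)-1=2\sinh^2t\le|t|(e^{2|t|}-1)$. Hence

$$\|e^u\|_2\le(1+\theta_1^2)^{1/2}\,\mathbb E(e^u)\tag{9}$$

holds for $u=f(\cdot,z)$, for almost every value $z$ of $(X_2,\dots,X_N)$. It holds for $u=m$ by the same calculation and the convexity of $\cosh$. It holds for $u=h$ by Minkowski's inequality, since $e^h$ is the average over $z$ of $e^{f(\cdot,z)}$.

Inequality (9) says that the density of $\mathbb P_u$ has variance at most $\theta_1^2$. Therefore, for $u\in\{m,h\}$, the function $v$ is $\mathbb P_u$-integrable and

$$|\mathbb E_u(v)-\mathbb E(v)|=\Big|\operatorname{Cov}\Big(v,\frac{e^u}{\mathbb Ee^u}\Big)\Big|\le\frac{\theta_1}{\sqrt2}\sum_{i\ge2}\sigma_i\gamma_{1,i}.$$

All expectations in the derivation of (7) are thus finite, and (7) completes the induction. □

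## 3. Markov chains

Inequality (7) does not require independence either, provided that $m,v,h,r$ are computed from the conditional law given $X_1$.

Let $X$ now be a Markov chain, not necessarily homogeneous, and let $f$ be bounded and satisfy (2). We write $x_j^k=(x_j,\dots,x_k)$. The result is stated in terms of the coupled processes of [1], whose use was inspired by work of Marton [6]. As in [1], we assume that the transition kernels and measurable maximal couplings exist, which is true on Polish spaces.

For each $j$, the process $Y^{(j)}$ agrees with $X$ before time $j$. At time $j$ the two processes make independent transitions. At each later time they move by a maximal coupling of their transition laws, which depends only on their current positions. The processes $Y^{(1)},\dots,Y^{(N)}$ are taken conditionally independent given $X$. Let

$$\tau_j=\min\{k\ge j:Y^{(j)}_k=X_k\},\qquad S_j=\sum_{k=j}^{\tau_j-1}b_k,$$

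with $\tau_j=N+1$ if there is no such $k$. For $Y=Y^{(j)}$, the construction has the following properties.

- **(a)** $Y$ has the law of $X$, and almost surely $X_k\ne Y_k$ exactly when $j\le k<\tau_j$. In particular $|f(X)-f(Y)|\le S_j$.
- **(b)** Given $(X_1^k,Y_1^k)$, each of the two processes continues as the original chain from its own position.
- **(c)** Given $X_1^{j-1}$, the variables $X_j$ and $Y_j$ are independent with the same law. By (b), the law of $Y$ given $X_1^j$ and the law of $X$ given $Y_1^j$ both equal the law of $X$ given $X_1^{j-1}$.

Define

$$\begin{aligned}
\tilde b_j&=\operatorname{ess\,sup}\mathbb E\big(S_j\mid\mathfrak F_j,Y^{(j)}_j\big),&
\tilde c_{i,j}&=\operatorname{ess\,sup}\mathbb E^{\mathfrak F_j}\sum_{k=i}^{\tau_i-1}\sum_{\ell=j}^{\tau_j-1}c_{k,\ell},\\
a_j&=\operatorname{ess\,sup}\mathbb E\big(e^{\lambda S_j}\mid Y^{(j)}\big),\qquad&
\check b_j^2&=\sum_{i>j}\tilde b_i^2\operatorname{ess\,sup}\mathbb P^{\mathfrak F_j}(\tau_j\ge i).
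\end{aligned}$$

**THEOREM 3.1.** – *For a Markov chain coupled as above, a bounded measurable $f$ satisfying (2), and every $\lambda>0$,*

$$|R(\lambda f)|\le\frac{\lambda^3}{24}\sum_{j=1}^N\tilde b_j^3+\lambda^2\sum_{j=1}^N\log(a_j)\Big(\frac{\check b_j^2}2+\sum_{i>j}\tilde b_i\tilde c_{i,j}\Big).$$

*Remark 3.1.* – In this notation, the bound of [1, Theorem 3.1] is

$$\frac{\lambda^3}{3}\sum_j\tilde b_j^3+\lambda^2\sum_ja_j(a_j-1)\Big(4\check b_j^2+2\sum_{i>j}\tilde b_i\tilde c_{i,j}\Big).$$

It follows from ours, since $\log a\le a(a-1)$ for $a\ge1$.

*Proof.* – Take $\lambda=1$. Using the transition kernels, define the following functions of $x_1^j$:

$$m_j=\mathbb E^{\mathfrak F_j}(f),\quad v_j=\mathbb V(f\mid\mathfrak F_j),\quad h_j=\log\mathbb E^{\mathfrak F_j}(e^f),\quad r_j=h_j-m_j-v_j/2.$$

Thus $r_N=0$ and $r_0=R(f)$. Put also $d_j=m_j-m_{j-1}$.

Fix $j$ and write $Y=Y^{(j)}$. For a function $g$ of $x_1^j$, let $\omega(g)=\|g(X)-g(Y)\|_\infty$. By (c), this bounds the essential oscillation of $g$ under the conditional law given $X_1^{j-1}$, almost surely. Estimates (3) and (4) remain valid with essential oscillations. Applying them and (7) under this conditional law gives

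$$\|r_{j-1}\|_\infty\le\|r_j\|_\infty+\tfrac1{24}\omega(m_j)^3+\tfrac18\max\{\omega(m_j),\omega(h_j)\}\,\omega(v_j).\tag{10}$$

*The oscillations of $m_j$ and $h_j$.* By (b), $m_j(X)-m_j(Y)=\mathbb E(f(X)-f(Y)\mid\mathfrak F_j,Y_j)$. By (c), $d_j=\mathbb E^{\mathfrak F_j}[m_j(X)-m_j(Y)]$. Hence, by (a),

$$\|d_j\|_\infty\le\omega(m_j)\le\tilde b_j.\tag{11}$$

Property (a) and Jensen's inequality also give

$$|\mathbb E(f(X)\mid Y)-f(Y)|\le\log a_j,\qquad a_j^{-1}e^{f(Y)}\le\mathbb E(e^{f(X)}\mid Y)\le a_je^{f(Y)}.$$

Take conditional expectations given $Y_1^j$ and use (c). This shows that $|m_j-m_{j-1}|$ and $|h_j-h_{j-1}|$ are at most $\log a_j$ almost surely, at $Y$ and hence at $X$. Since $X_1^{j-1}=Y_1^{j-1}$,

$$\max\{\omega(m_j),\omega(h_j)\}\le2\log a_j.\tag{12}$$

*The oscillation of $v_j$.* By orthogonality, $v_j=\sum_{i>j}\mathbb E^{\mathfrak F_j}(d_i^2)$. Thus (c) gives

$$v_j-\mathbb E^{\mathfrak F_{j-1}}(v_j)=\sum_{i>j}\mathbb E^{\mathfrak F_j}\big[d_i(X)^2-d_i(Y)^2\big].\tag{13}$$

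By (11), both squares lie in $[0,\tilde b_i^2]$. The events $\{\tau_j\ge i\}$ therefore contribute at most $\check b_j^2$ to the modulus of this sum.

To treat $\{\tau_j<i\}$, let $Q_{x_{i-1},x_i}$ be the joint law of $X$ and $Y^{(i)}$ at times $i,\dots,N$, given $X_1^i=x_1^i$. By construction it depends only on $(x_{i-1},x_i)$, and

$$d_i(x)=\int\big[f(x_1^{i-1},z)-f(x_1^{i-1},z')\big]\,Q_{x_{i-1},x_i}(dz,dz').$$

On $\{\tau_j<i\}$, the paths $X$ and $Y$ agree at times $i-1$ and $i$. So $d_i(X)$ and $d_i(Y)$ are integrals against the same measure. Change the differing coordinates one at a time, both before time $i$ and from time $i$ on. By (2), on this event,

$$|d_i(X)-d_i(Y)|\le\sum_{j\le\ell<i\le k\le N}c_{k,\ell}\,\mathbf 1(\tau_j>\ell)\,\mathbb P^{\mathfrak F_i}(\tau_i>k).\tag{14}$$

By (b), $\mathbb P^{\mathfrak F_N}(\tau_j>\ell)$ is $\mathfrak F_\ell$-measurable, hence $\mathfrak F_i$-measurable. As $\tau_i$ and $\tau_j$ are independent given $X$,

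$$\begin{aligned}
\mathbb E^{\mathfrak F_j}\big[\mathbf 1(\tau_j>\ell)\,\mathbb P^{\mathfrak F_i}(\tau_i>k)\big]
&=\mathbb E^{\mathfrak F_j}\big[\mathbb P^{\mathfrak F_N}(\tau_j>\ell)\,\mathbb P^{\mathfrak F_N}(\tau_i>k)\big]\\
&=\mathbb P^{\mathfrak F_j}(\tau_j>\ell,\ \tau_i>k).
\end{aligned}$$

The right side of (14) therefore has conditional expectation at most $\tilde c_{i,j}$ given $\mathfrak F_j$. Since $|d_i(X)+d_i(Y)|\le2\tilde b_i$, the modulus of (13) is at most $\check b_j^2+2\sum_{i>j}\tilde b_i\tilde c_{i,j}$. Consequently

$$\omega(v_j)\le2\check b_j^2+4\sum_{i>j}\tilde b_i\tilde c_{i,j}.\tag{15}$$

Insert (11), (12) and (15) into (10), and sum over $j$. □

## Conclusion

The three theorems of [1] all follow from inequality (7), which uses only Jensen's inequality and the decomposition of the variance. For independent variables and bounded differences, the covariance bound (8) is the only further step that involves the second differences. The unbounded case needs no truncation, and the Markov case does without the coupling of four processes built in [1]. The method relies on the positivity of $e^f$, so it does not cover the complex-valued estimates of [3] and [4].
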